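# Private Optimization under the KL Condition: A Short Proof via Path Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit private empirical risk minimization for Lipschitz, smooth losses whose empirical risk satisfies the $(\gamma,\kappa)$-Kurdyka-Łojasiewicz (KL) condition near the initial point. For $\kappa\in[1,2]$, Menart, Ullah, Arora, Bassily and Guzmán proved that excess risk $\tilde O\big((\frac{\sqrt d}{n\sqrt\rho})^\kappa\big)$ is attainable under $\rho$-zero-concentrated differential privacy (zCDP), given $n$ data points in dimension $d$. Their proof is an induction over rounds, each with its own risk target, length, step size and noise level. We give a proof without rounds. We run normalized gradient descent with one step length and perturb the gradients by a stationary Gaussian sequence. The privacy cost of a step is then proportional to its length, and the KL condition bounds the total length needed. This recovers their guarantee in full, including its explicit logarithmic factors, with the assumptions imposed on a smaller ball.

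## 1 Introduction

A differentiable function $F$ satisfies the $(\gamma,\kappa)$-KL condition at $w$ if
$$F(w)-\min F\le\gamma^\kappa\|\nabla F(w)\|^\kappa .$$
The case $\kappa=2$ is the Polyak-Łojasiewicz (PL) condition. Such an inequality lets gradient methods approach the global minimum without convexity, so it is natural to ask what accuracy it allows under differential privacy.

Menart, Ullah, Arora, Bassily and Guzmán [MUA+24] answered this question. Their main theorem (Theorem 1 there) gives excess empirical risk $\tilde O\big((\frac{\sqrt d}{n\sqrt\rho})^\kappa\big)$ for all $\kappa\in[1,2]$. They also show that this rate is nearly optimal when $\kappa$ is bounded away from $1$.

Their method, KL Spider, works through a geometrically decreasing list of risk targets. Each target determines the length of a round, the step length, the noise added to gradient differences, and a threshold for ending the round early. The analysis bounds the trajectory across rounds, compares the accumulated noise with the current target, and shows by induction that every target is met. We show that the theorem can be proved without this schedule, by accounting for both privacy and progress in terms of distance travelled.

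### 1.1 Contributions

Our proof of the main theorem of [MUA+24] has two steps.

1. **Privacy is paid per unit length.** We correlate the noise across iterations so that every gradient error has the same law $\mathcal N(0,\sigma^2I_d)$, while a step of length $h$ costs only $O(h/(n\sigma)^2)$ in zCDP. A path of length $B$ then costs $O((1+B)/(n\sigma)^2)$, however many steps it contains. (Here we suppress the Lipschitz and smoothness constants.)

2. **Progress is made per unit length.** While the gradient dominates the noise, the excess risk $\Phi$ falls by at least $\Phi^{1/\kappa}/(2\gamma)$ per unit distance. The length needed is therefore the integral $2\gamma\int u^{-1/\kappa}\,du$.

No parameter changes during the run, so there are no intermediate targets and no induction over rounds. The gradient error does not accumulate, and a Gaussian tail bound controls it. The iterates stay in the ball of radius $B$ because the path has length at most $B$.

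The algorithm is part of what we simplify. We prove the guarantee for a single-loop method with the same inputs as KL Spider, and do not re-analyze the pseudocode of KL Spider. Running time is not part of the theorem, but Appendix B shows that the gradient complexity of KL Spider can be kept as well. We do not revisit the lower bounds of [MUA+24], or its separate results for weakly convex losses and for unknown KL parameters.

### 1.2 Related Work

Private optimization under the PL condition was studied in [WYX17]. For general $\kappa\in[1,2]$ without convexity, the only earlier proof of the rate that we know is the one in [MUA+24]. Lowy, Ullman and Wright [LUW24, Section 6] use that theorem as a black box, as a statement that a suitable private algorithm exists.

The components of our algorithm are known. Its gradient estimator is the full-batch case of recursive momentum [CO19]. Wang, Jayaraman, Evans and Gu [WJEG23] made this estimator private using steps of bounded length, and the sensitivity calculation in Lemma 1 is theirs. It also appears in Tran and Cutkosky [TC22, Section 4]. Normalized steps with a small-gradient stopping test are used in the original Spider method [FLLZ18], which has private versions in [ABG+23, GLOT23]. These works use the estimators to find stationary points.

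Bounding the length of a descent path by integrating the KL inequality is the classical argument of Łojasiewicz and Kurdyka [Łoj63, Kur98]. Discrete versions appear in [AMA05, BDLM10], and Josz [Jos23] stresses that length travelled guarantees a decrease of the objective. Appendix A of [MUA+24] uses the continuous version to derive a growth condition, but not to analyze KL Spider. Our contribution is to calibrate the private estimator to this length, after which the two known calculations give the theorem.

## 2 Preliminaries

**Empirical Risk Minimization.** For a dataset $S=(x_1,\dots,x_n)\in\mathcal X^n$ and a loss $f:\mathbb R^d\times\mathcal X\to\mathbb R$, write $F(w)=\frac1n\sum_{i}f(w;x_i)$. Let $w^*$ be a global minimizer of $F$, and let $\Phi(w)=F(w)-F(w^*)$ be the excess risk. We are given an initial point $w_0$, and $\mathcal B(w_0,B)$ is the closed Euclidean ball of radius $B$ around it.

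For $L_0,L_1>0$, we call $f$ $L_0$-Lipschitz and $L_1$-smooth on a ball if
$$\|\nabla f(w;x)\|\le L_0,\qquad \|\nabla f(w;x)-\nabla f(w';x)\|\le L_1\|w-w'\|$$
for all $x\in\mathcal X$ and all $w,w'$ in the ball. In that case $F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\frac{L_1}2\|w'-w\|^2$ on the ball.

**KL\* Condition.** As in [MUA+24], the KL inequality is required only locally.

**Definition 1.** $F$ satisfies the $(\gamma,\kappa)$-KL\* condition on a set if $\Phi(w)\le\gamma^\kappa\|\nabla F(w)\|^\kappa$ at every point $w$ of that set.

**Loss Bound.** Also as in [MUA+24], the input includes a number $F_0$ with $\Phi(w_0)\le F_0\le(\gamma L_0)^\kappa$. Under the KL\* and Lipschitz conditions, $F_0=(\gamma L_0)^\kappa$ is always a valid choice. Define
$$r=\frac{\sqrt d}{n\sqrt\rho},\qquad \Phi_{\min}=(\gamma L_0r)^\kappa,\qquad \Lambda=\log\frac{F_0}{\Phi_{\min}},\qquad A=\gamma^2L_1F_0^{\frac{\kappa-2}{\kappa}} .$$
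If $\Lambda\le1$, then $w_0$ already has excess risk at most $e(\gamma L_0r)^\kappa$, and we return it without reading the data. We therefore assume $\Lambda>1$, which implies $r<1$.

**Differential Privacy.** Two datasets are neighbors if they differ in one entry.

**Definition 2** ([BS16]). An algorithm $\mathcal A$ is $\rho$-zCDP if the Rényi divergence satisfies $D_q(\mathcal A(S)\,\|\,\mathcal A(S'))\le\rho q$ for all neighbors $S,S'$ and all orders $q>1$.

We use two standard facts.

**Fact 1** ([BS16]). If $\|Q(S)-Q(S')\|\le\Delta$ for all neighbors $S,S'$, then releasing $Q(S)+\mathcal N(0,s^2I_d)$ is $\frac{\Delta^2}{2s^2}$-zCDP. If the $t$-th of a sequence of releases is $\rho_t$-zCDP for every fixed value of the earlier ones, then the sequence, and any function of it, is $(\sum_t\rho_t)$-zCDP.

**Fact 2** (Gaussian concentration, [BLM13, Theorem 5.6]). If $z\sim\mathcal N(0,\sigma^2I_d)$ and $u\ge0$, then $\mathbb P\big[\|z\|>\sigma(\sqrt d+\sqrt{2u})\big]\le e^{-u}$.

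## 3 Single-Loop Algorithm for $1\le\kappa\le2$

---

**Algorithm 1: Normalized Gradient Descent with Stationary Noise**

**Require:** dataset $S$, privacy parameter $\rho>0$, failure probability $\beta\in(0,1)$, initial point $w_0$, and the parameters $F_0,\gamma,\kappa,L_0,L_1$.

1. Set the path length, number of steps and step length:
$$B=2\gamma\int_{\Phi_{\min}}^{F_0}u^{-1/\kappa}\,du,\qquad T=\Big\lceil\frac{L_1B}{L_0r}\Big\rceil,\qquad h=\frac BT .$$
2. Set the noise parameters:
$$a=\frac{L_1h}{L_0},\qquad \sigma^2=\frac{2L_0^2+4L_0L_1B}{n^2\rho},\qquad \alpha=\sigma\big(\sqrt d+\sqrt{2\log(T/\beta)}\big).$$
3. Independently draw $z_0\sim\mathcal N(0,\sigma^2I_d)$ and $b_t\sim\mathcal N(0,a(2-a)\sigma^2I_d)$ for $1\le t<T$. Put $z_t=(1-a)z_{t-1}+b_t$.
4. For $t=0,\dots,T-1$:
   - Compute $g_t=\nabla F(w_t)+z_t$.
   - If $\|g_t\|\le4\alpha$, return $\bar w=w_t$.
   - Set $w_{t+1}=w_t-h\,g_t/\|g_t\|$.
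5. Return $\bar w=w_T$.

---

**Algorithm Overview.** The algorithm walks along the noisy descent direction until the noisy gradient is small or it has covered distance $B$. Every iterate therefore lies in $\mathcal B(w_0,B)$, whatever the data and the noise.

At each step the noise loses a fraction $a$ of its old value and receives just enough fresh noise to restore its variance. Indeed $(1-a)^2+a(2-a)=1$, so
$$z_t\sim\mathcal N(0,\sigma^2I_d)\quad\text{for every }t. \tag{1}$$
The number of steps is chosen to make $L_1h\le L_0r$. Since $r<1$ and $L_0r\le\sigma\sqrt d$, we have
$$0<a<1,\qquad L_1h\le L_0r\le\alpha. \tag{2}$$

The guarantee is stated in terms of the two quantities from [MUA+24, Theorem 1]:
$$K=(1+64A)\Lambda,\qquad \beta'=\frac\beta K\bigg(\frac{\gamma L_0\sqrt{Kd}}{n\sqrt\rho\,F_0^{1/\kappa}}\bigg)^{2-\kappa}.$$

**Theorem 1.** *Let $\gamma>0$ and $\kappa\in[1,2]$. The radius in Algorithm 1 satisfies $B\le2\gamma F_0^{\frac{\kappa-1}\kappa}\Lambda$. If $f$ is $L_0$-Lipschitz and $L_1$-smooth on $\mathcal B(w_0,B)$, the algorithm is $\rho$-zCDP. If $F$ also satisfies the $(\gamma,\kappa)$-KL\* condition on this ball, then with probability at least $1-\beta$,*
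$$F(\bar w)-F(w^*)\le(5\gamma\alpha)^\kappa\le\bigg(\frac{20\gamma L_0\sqrt{K\,(d+\log(1/\beta'))}}{n\sqrt\rho}\bigg)^{\kappa}=\tilde O\bigg(\Big(\frac{\gamma L_0\sqrt{d(1+A)}}{n\sqrt\rho}\Big)^{\kappa}\bigg).$$

This implies the bound of [MUA+24], which has the product $d\log(1/\beta')$ in place of the sum $d+\log(1/\beta')$. (As usual, a logarithm inside $O(\cdot)$ counts as at least $1$.) The hypotheses there are imposed on a larger ball, of radius $\frac{KF_0^{1/\kappa}}{4\gamma L_1}=\big(\frac{F_0^{1/\kappa}}{4\gamma L_1}+16\gamma F_0^{\frac{\kappa-1}\kappa}\big)\Lambda$.

**Privacy Proof for Algorithm 1.** Privacy depends only on the lengths of the steps.

**Lemma 1.** *Let $f$ be $L_0$-Lipschitz and $L_1$-smooth on $\mathcal B(w_0,B)$, and let $g_t=\nabla F(w_t)+z_t$. Suppose each $w_{t+1}$ is a function of $g_0,\dots,g_t$ that always satisfies $\|w_{t+1}-w_t\|\le h$. Then releasing $(g_0,\dots,g_{T-1})$ is $\rho$-zCDP.*

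*Proof.* The first release has sensitivity $2L_0/n$, so it costs $2L_0^2/(n\sigma)^2$. For $t\ge1$, fix $g_0,\dots,g_{t-1}$. This fixes $w_{t-1}$ and $w_t$, both in the ball. Substituting $z_{t-1}=g_{t-1}-\nabla F(w_{t-1})$ gives
$$g_t=(1-a)g_{t-1}+\frac1n\sum_{i=1}^n\Big[a\nabla f(w_t;x_i)+(1-a)\big(\nabla f(w_t;x_i)-\nabla f(w_{t-1};x_i)\big)\Big]+b_t,$$
where $b_t$ is independent of the earlier releases. Each bracket has norm at most $aL_0+(1-a)L_1h=a(2-a)L_0$. By Fact 1, this release costs at most
$$\frac{\big(2a(2-a)L_0/n\big)^2}{2a(2-a)\sigma^2}\le\frac{4aL_0^2}{(n\sigma)^2}=\frac{4L_0L_1h}{(n\sigma)^2}.$$
Since $Th=B$, the total cost is at most $(2L_0^2+4L_0L_1B)/(n\sigma)^2=\rho$. $\square$

**Convergence Proof for Algorithm 1.** The next lemma translates our parameters into those of [MUA+24]. Its proof is a few lines of arithmetic, given in Appendix A.

**Lemma 2.** *Let $\ell=\min\{\Lambda,\frac\kappa{\kappa-1}\}$, with $\ell=\Lambda$ when $\kappa=1$. Then*
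$$B\le2\gamma F_0^{\frac{\kappa-1}\kappa}\ell\qquad\text{and}\qquad\alpha\le\frac{4L_0\sqrt{K(d+\log(1/\beta'))}}{n\sqrt\rho}.$$

*Proof of Theorem 1.* Regard a run that has stopped as remaining at its last iterate. Lemma 1 then applies, and $\bar w$ is a function of $(g_0,\dots,g_{T-1})$, so the algorithm is $\rho$-zCDP. By Lemma 2, it remains to show that $\Phi(\bar w)\le(5\gamma\alpha)^\kappa$.

By (1), Fact 2 and a union bound, with probability at least $1-\beta$ we have $\|z_t\|\le\alpha$ for all $t<T$. Assume this event. If the stopping test is triggered, then $\|\nabla F(\bar w)\|\le5\alpha$, and the KL\* condition gives the claim.

Otherwise $\|g_t\|>4\alpha$ for all $t<T$. By (2), both $\|z_t\|$ and $L_1h$ are then at most $\|g_t\|/4$. In particular $\|\nabla F(w_t)\|\le\frac54\|g_t\|$. Writing $\Phi_t=\Phi(w_t)$, smoothness and the KL\* condition give
$$\Phi_t-\Phi_{t+1}\ \ge\ h\Big\langle g_t-z_t,\frac{g_t}{\|g_t\|}\Big\rangle-\frac{L_1h^2}2\ \ge\ \frac58h\|g_t\|\ \ge\ \frac h2\|\nabla F(w_t)\|\ \ge\ \frac h{2\gamma}\Phi_t^{1/\kappa}. \tag{3}$$
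Hence $F_0\ge\Phi_0>\dots>\Phi_T\ge0$. Since $u^{-1/\kappa}$ is decreasing, summing the step lengths yields
$$B=Th\ \le\ 2\gamma\sum_{t=0}^{T-1}\frac{\Phi_t-\Phi_{t+1}}{\Phi_t^{1/\kappa}}\ \le\ 2\gamma\int_{\Phi_T}^{F_0}u^{-1/\kappa}\,du. \tag{4}$$
Comparing with the definition of $B$ shows that $\Phi_T\le\Phi_{\min}$. Finally, $\Phi_{\min}\le(\gamma\alpha)^\kappa$ by (2). $\square$

**Remark 1.** For fixed $\kappa>1$, Lemma 2 bounds $B$ independently of $n$, $d$ and $\rho$. If also $d\ge\log(T/\beta)$, the first bound in Theorem 1 is $O\big((\gamma L_0r\sqrt{1+L_1B/L_0})^\kappa\big)$, with no logarithmic factor.

## Appendix A: Proof of Lemma 2

Using $u^{-1/\kappa}\le F_0^{\frac{\kappa-1}\kappa}/u$ for $u\le F_0$ gives $B\le2\gamma F_0^{\frac{\kappa-1}\kappa}\Lambda$. For $\kappa>1$, extending the integral down to $0$ gives $B\le2\gamma F_0^{\frac{\kappa-1}\kappa}\frac\kappa{\kappa-1}$. This proves the first claim, which can be written as $L_1B\le2A\ell\,F_0^{1/\kappa}/\gamma$.

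Now $F_0^{1/\kappa}/\gamma=L_0re^{\Lambda/\kappa}\le L_0$ and $1\le\ell\le\Lambda$. Therefore
$$\sigma^2\le\frac{2L_0^2(1+4A\ell)}{n^2\rho}\le\frac{2L_0^2K}{n^2\rho}\cdot\frac\ell\Lambda,\qquad T\le1+2A\ell e^{\Lambda/\kappa}\le Ke^{\Lambda/\kappa}.$$
By definition, $\log\frac1{\beta'}=\log\frac1\beta+\frac\kappa2\log K+\frac{2-\kappa}\kappa\Lambda$, and all three terms are nonnegative. Hence
$$\log\frac T\beta\le\log\frac K\beta+\frac{2-\kappa}\kappa\Lambda+\frac{\kappa-1}\kappa\Lambda\le2\log\frac1{\beta'}+\frac\Lambda\ell .$$
Combining these bounds,
$$\alpha^2\le\sigma^2\Big(2d+4\log\frac T\beta\Big)\le\frac{2L_0^2K}{n^2\rho}\Big(2d+8\log\frac1{\beta'}+4\Big)\le\frac{16L_0^2K}{n^2\rho}\Big(d+\log\frac1{\beta'}\Big).\qquad\square$$

## Appendix B: Gradient Complexity

This appendix is not needed for Theorem 1. To guarantee excess risk $E$, the analysis in [MUA+24] allows $K(F_0/E)^{\frac{2-\kappa}\kappa}$ iterations, which can be fewer than our $T$. We match this count by reusing a direction when the gradient is large.

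Modify Algorithm 1 as follows. When $\|g_t\|>4\alpha$, let
$$j=\min\Big\{\Big\lfloor\frac{\|g_t\|}{4L_1h}\Big\rfloor,\ T-t\Big\},$$
which is at least $1$ by (2). Take $j$ steps of length $h$ in the direction $-g_t/\|g_t\|$ without evaluating any gradient, and resume at index $t+j$. The noise sequence is unchanged.

**Proposition 1.** *Run the modified algorithm with the threshold $\alpha$ of Algorithm 1, or any larger one, and put $E=(5\gamma\alpha)^\kappa$. Under the respective hypotheses of Theorem 1, it is $\rho$-zCDP, and with probability at least $1-\beta$ it reaches excess risk at most $E$ using at most $1+2K(F_0/E)^{\frac{2-\kappa}\kappa}$ evaluations of $\nabla F$.*

*Proof.* Lemma 1 allows update rules that ignore some of the $g_t$, so privacy is unchanged. Assume again that $\|z_t\|\le\alpha$ for all $t<T$. Since $L_1jh\le\|g_t\|/4$, inequality (3) holds with $jh$ and $\Phi_{t+j}$ in place of $h$ and $\Phi_{t+1}$. If the stopping test is never triggered, the lengths of the moves sum to $B$, so (4) holds too. The risk bound follows as before.

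After every gradient evaluation but the last, $j$ equals the floor in its definition, so $jh\ge\|g_t\|/(8L_1)$. Moreover,
$$\tfrac54\|g_t\|\ge\max\{\|\nabla F(w_t)\|,5\alpha\}\ge\frac{\max\{\Phi_t,E\}^{1/\kappa}}{\gamma}.$$
Put $N=40A(F_0/E)^{\frac{2-\kappa}\kappa}$. From (3) and $\kappa\le2$ we get
$$\Phi_t-\Phi_{t+j}\ge\frac{5\|g_t\|^2}{64L_1}\ge\frac{\max\{\Phi_t,E\}^{2/\kappa}}{20\gamma^2L_1}\ge\frac{\Phi_t+E}N .$$
Each such move thus lowers $\log(\Phi+E)$ by at least $1/N$. Since $E\ge\Phi_{\min}$, the total decrease is at most $\log(1+F_0/E)\le2\Lambda$. The number of evaluations is therefore at most $1+2N\Lambda\le1+2K(F_0/E)^{\frac{2-\kappa}\kappa}$. $\square$
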